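# A Short Proof of Adaptive Dynamic Regret for Stochastic Bandits with Graph Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed stochastic bandits in which playing an arm also reveals the rewards of its neighbors in a graph, and the reward distributions change $L$ times in $T$ rounds. The main theorem of Lu, Hu, and Zhang (2021) asserts that dynamic regret $\tilde O(\sqrt{\theta LT})$ is attainable without knowing $L$, where $\theta$ is the clique covering number. We give a short, self-contained proof of the stronger bound $165\sqrt{\alpha LT\log(KT)}$, where $\alpha\le\theta$ is the independence number. The proof uses one restart test, one invariant, and one inequality for the regret of a round. It analyzes a simplification of their algorithm ASG. Some change of algorithm is necessary: we show that ASG as printed has linear regret on a four-vertex star.

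## 1 Introduction

In bandits with graph feedback (Mannor and Shamir 2011; Caron et al. 2012), one play can reveal the rewards of many arms, so regret can depend on the graph rather than on the number of arms. When reward distributions change, the learner must also revisit arms that once looked poor. The right frequency of these visits depends on the number of changes $L$, which is usually unknown.

Lu, Hu, and Zhang (2021) addressed this problem with ASG, an extension of the AdSwitch algorithm of Auer, Gajane, and Ortner (2019). Their Theorem 3 gives expected dynamic regret $\tilde O(\sqrt{\theta LT})$ without knowledge of $L$, where $\tilde O$ omits logarithmic factors. The explicit bound in their appendix is

$$24\theta L+393\sqrt{\theta LT\log(KT)}+2 .$$

Their argument tracks the interaction of three statistical tests, splits the regret into seven sums, and bounds the last sum by backward induction.

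We prove this guarantee by a much shorter argument, for an algorithm called BRACE. The resulting bound, $165\sqrt{\alpha LT\log(KT)}$, holds under the same assumptions and is smaller for every graph and all $L$ and $T$. The simplification has three sources.

- **One test.** Each arm keeps the intersection of all its confidence intervals, and we restart when an intersection becomes empty. Intersections only shrink, which gives a deterministic invariant. A single inequality then replaces the case analysis.
- **One random number per round.** It determines which arms to revisit and for how long. The cost of exploration reduces to the integral $\int_\Delta^\infty \Delta x^{-2}\,dx=1$.
- **One successful draw per epoch.** The regret from overlooking an improved arm is proportional to the probability of a draw that forces a restart. Counting these draws replaces the backward induction.

What we prove is the guarantee of their theorem, not its attribution to the printed ASG. That attribution is false, as Proposition 1 shows. The same proof also extends to directed graphs at a logarithmic cost, which answers the open problem in their conclusion.

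All proofs are in the appendices. The main one is Appendix B, and its only outside ingredient is Hoeffding's inequality.

## 2 Related Work

For multi-armed bandits with known $L$, regret of order $\sqrt{LT}$ is attainable with sliding windows, up to factors of $K$ and $\log T$ (Garivier and Moulines 2011). Auer, Gajane, and Ortner (2019) and Chen et al. (2019) removed the need to know $L$. The proof of Lu, Hu, and Zhang (2021), the work closest to ours, adapts the former.

Later work offers other routes to adaptivity. The MASTER reduction (Wei and Luo 2021) schedules copies of a base learner at many time scales and applies two tests. Using it here would require both its analysis and that of a base learner for graph feedback, and its bound has additional logarithmic factors. Suk and Kpotufe (2022) and Abbasi-Yadkori, György, and Lazić (2023) count only changes of the best arm, using importance weighting and martingale concentration. Zhang (2026) treats an oblivious adversary by combining EXP3.S with mirror-descent subroutines. These three papers solve harder tracking problems, but without graph feedback and with higher powers of the logarithm.

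Many of our ingredients come from this literature.

- Checking for a change of size $x$ at a rate proportional to $x$, and raising the rate with the square root of the number of restarts, is due to Auer, Gajane, and Ortner (2019).
- The greedy independent set ordered by estimated gap is due to Lu, Hu, and Zhang (2021).
- Phases of halving precision appear in Auer and Ortner (2010), and doubling blocks with random replays in Chen et al. (2019).
- Intersecting confidence intervals is classical in adaptive estimation (Goldenshluger and Nemirovski 1997). Mukherjee and Maillard (2019) restart a bandit algorithm when two such intervals are disjoint.
- Our cyclic schedule is a deterministic counterpart of the fixed sampling probability that Abbasi-Yadkori, György, and Lazić (2023) reserve for revisited arms.
- Zhang (2026) also selects a scale, there a learning rate, with a single uniform draw.
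- Waiting for the first well-timed exploration is part of the analyses of Wei and Luo (2021) and Suk and Kpotufe (2022).

Our contribution is a combination of these ideas whose complete analysis is elementary and retains the factor $\sqrt{\log(KT)}$.

## 3 Preliminary

The arms $[K]=\{1,\dots,K\}$, with $K\ge2$, are the vertices of an undirected graph $G$. The learner knows $G$ and the horizon $T$. In round $t$ it plays an arm $a_t$ and *observes* the rewards of $a_t$ and all its neighbors. The reward of arm $a$ in round $t$ lies in $[0,1]$ and has distribution $\mathcal D_t(a)$ with mean $\mu_t(a)$. The distributions are fixed in advance, and rewards are independent across arms and rounds.

A *stretch* is a maximal interval of rounds on which no distribution changes. We write $L$ for the number of stretches. This matches the convention of Lu, Hu, and Zhang (2021), who count round 1 as a change. Let $a_t^*$ be an arm of largest mean, chosen to be constant on each stretch. The dynamic regret is

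$$\mathrm{DR}(T)=\sum_{t=1}^T\big(\mu_t(a_t^*)-\mu_t(a_t)\big).$$

**Definition 1.** The *independence number* $\alpha$ is the largest size of a set of pairwise non-adjacent vertices. The *clique covering number* $\theta$ is the least number of cliques that partition the vertices.

An independent set meets each clique at most once, so $\alpha\le\theta$.

If arm $a$ is observed $m\ge1$ times during $[s,t]$, its *confidence interval* $C_{[s,t]}(a)$ is the closed interval of radius $\sqrt{3\log(KT)/(2m)}$ around the average of those observations. If $m=0$, it is $\mathbb R$. Logarithms are natural. Put

$$\Lambda=30\log(KT),\qquad n(x)=\lfloor \Lambda/x^2\rfloor .$$

For $0<x\le2$ we have $n(x)\ge(\Lambda-4)/x^2\ge24\log(KT)/x^2$. Hence, for such $x$,

$$\text{a confidence interval based on at least } n(x) \text{ observations has length at most } x/2. \tag{1}$$

## 4 Warm-up: Why ASG Must Be Changed

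We need only the following rules of ASG (Algorithms 3 and 4 of Lu, Hu, and Zhang 2021).

1. Each epoch starts with all arms *good*. A good arm becomes *bad* when, on some interval of the epoch ending at the current round, its empirical mean trails the best among good arms by more than $(\sqrt2+1)\sqrt{6\log(KT)/m}$. Here $m$ is the least number of observations of a good arm on that interval. The deficit is stored as the arm's gap.
2. An independent set $\mathcal W$ of bad arms is chosen greedily, in increasing order of gap. Only its members receive *sampling obligations*. In a round of the first epoch, each member receives one with probability at most $(|\mathcal W|T\log(KT))^{-1/2}$.
3. An arm is *eligible* if it is good or has a pending obligation. ASG plays the eligible arm whose last observation is oldest.
4. A restart can occur only if two empirical means of the same arm, each based on at least one observation, differ.

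The intention is that playing the arms of $\mathcal W$ reveals all bad arms. Under rule 3, however, an arm with an obligation may be observed in every round and therefore never be played. Some of its neighbors then stay hidden. This is the gap in the proof of inequality (96) of that paper: its Lemma 4 supplies observations of the obligated arm, whereas plays are needed.

**Proposition 1.** *There are instances with $K=4$, $\theta=3$ and $L=2$ on which ASG has $\mathbb E[\mathrm{DR}(T)]\ge(1/4-o(1))T$ as $T\to\infty$.*

The problem needs edges, so it does not affect AdSwitch. We avoid it by reserving a turn for each member of the independent set.

## 5 Adaptive Algorithm: BRACE

BRACE (BRackets And Cyclic Exploration) runs in *epochs* $\tau=1,2,\dots$. The *bracket* $B(a)$ of arm $a$ is the intersection of $[0,1]$ with all confidence intervals of $a$ formed so far within the epoch. The epoch ends as soon as some bracket is empty.

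An epoch consists of *phases* with precisions $\delta=1,\frac12,\frac14,\dots$. At the start of a phase we record the following quantities, which stay fixed throughout it:

$$[\ell(a),u(a)]=B(a),\qquad v=\max_a\ell(a),\qquad \Delta(a)=\max\{\delta,\ v-u(a)\}. \tag{2}$$

Thus $v$ estimates the best mean and $\Delta(a)$ estimates the gap of $a$.

Next we scan all arms in nondecreasing order of $\Delta$, keeping each arm that has no neighbor already kept. This gives an independent set $w_1,\dots,w_j$. An arm with $\ell(a)=v$ has $\Delta(a)=\delta$, so $\Delta(w_1)=\delta$. Let $k\le\alpha$ be the largest $j$ obtained so far in the epoch, and pad the list to length $k$ with copies of $w_1$.

The phase is scheduled to last $k\,n(\delta)$ rounds, during which the $k$ entries take turns. In each round we draw a random number $x$, called a *probe*. It stays alive for $k\,n(x)$ rounds or until the phase ends. An entry $w$ is played on its turn if $\Delta(w)=\delta$ or some live probe is at least $\Delta(w)$. Otherwise $w_1$ is played. A large probe therefore checks many arms briefly, and a small one checks only nearly optimal arms for longer.

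---

**Algorithm 1** BRACE (input: $G$ and $T$; stop after round $T$)

For each epoch $\tau=1,2,\dots$, set $B(a)=[0,1]$ for all $a$, and run phases $\delta=1,\frac12,\frac14,\dots$ as follows.

1. Compute (2) and the list $w_1,\dots,w_k$. Set $p=\sqrt{\tau/(k\Lambda T)}$.
2. In each of the next $k\,n(\delta)$ rounds $t$:
   - Draw $x_t$ uniformly from $(0,1/p]$.
   - Let $h_t$ be the maximum of $\delta$ and all $x_s$ drawn in this phase with $s\le t<s+k\,n(x_s)$.
   - Let $w=w_{1+(t\bmod k)}$. Play $w$ if $\Delta(w)\le h_t$, and play $w_1$ otherwise.
   - Intersect each $B(a)$ with $C_{[s,t]}(a)$ for all rounds $s\le t$ of this epoch.
   - If some bracket is empty, end the phase and the epoch.

---

By the greedy construction, every arm $a$ equals or neighbors an entry $w$ with $\Delta(w)\le\Delta(a)$. Consequently,

$$\text{if } h_t\ge\Delta(a) \text{ in } km \text{ consecutive rounds of a phase, then } a \text{ is observed in at least } m \text{ of them.} \tag{3}$$

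The analysis uses the graph only through (3) and $k\le\alpha$.

**Theorem 1.** *For every undirected feedback graph and every sequence of reward distributions, BRACE, which is not given $L$, satisfies*

$$\mathbb E[\mathrm{DR}(T)]\le165\sqrt{\alpha LT\log(KT)}\le165\sqrt{\theta LT\log(KT)} .$$

**Remark 1.** BRACE computes neither $\alpha$ nor $\theta$, and its running time is polynomial in $K$ and $T$.

**Remark 2.** With rounded gaps and a different list, the same proof gives $\tilde O(\sqrt{\alpha LT})$ for directed graphs. See Appendix C.

## 6 Conclusion and Future Work

Dynamic regret $O(\sqrt{\alpha LT\log(KT)})$ is attainable without knowledge of $L$, by an elementary argument. This establishes the guarantee stated by Lu, Hu, and Zhang (2021) and improves its dependence on the graph. Our proof relies on the means being constant within each stretch. It would be interesting to find an equally short proof of a bound that counts only changes of the best arm, and to reduce the logarithmic factors for directed graphs.

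## A Proof of Proposition 1

Take the star with center $c$ and leaves $g,g',b$. Rewards are deterministic. Arms $g$ and $g'$ pay $1/2$, and $c$ pays $1/4$. Arm $b$ pays $0$ in rounds $t\le T/2$ and $1$ afterwards. Let $t_0=4\lceil560\log(4T)\rceil+1$, and take $T$ large enough that $t_0\le T/2$.

Until $b$ is observed after round $T/2$, every empirical mean equals the arm's initial reward. Up to that time there is no restart, and $g,g'$ stay good.

A good arm is observed at least once in any four consecutive rounds, because rule 3 cannot play another arm twice while it waits. Since $(\sqrt2+1)\sqrt{6/560}<1/4$, both $c$ and $b$ are bad before round $t_0$, with gaps $1/4$ and $1/2$. They are adjacent, so $|\mathcal W|\le1$ throughout, and $\mathcal W=\{c\}$ from round $t_0$ on.

With probability at least $1-t_0/\sqrt{T\log(4T)}=1-o(1)$, no obligation is issued in the first $t_0$ rounds. Assume this. Then $g$ or $g'$ is played in round $t_0$, and afterwards only $g,g',c$ can be eligible.

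Playing $g$ observes $g$ and $c$ but not $g'$, so rule 3 must play $g'$ next, with no tie. The same holds with $g$ and $g'$ exchanged. Thus ASG alternates between them until the end and never observes $b$ again. It loses $1/2$ in each round after $T/2$, for a total of at least $T/4$. ∎

## B Proof of Theorem 1

We prove three short lemmas, bound the regret of a round by four terms, and sum each term. The symbols $\delta,k,p,\ell,u,v,\Delta$ always refer to the phase under discussion.

The first lemma is deterministic and holds however the distributions change.

**Lemma 1.** *In every phase, every arm satisfies $\ell(a)\ge v-2\Delta(a)$ and $u(a)+\Delta(a)\le v+2\delta$.*

*Proof.* We show by induction over the phases of an epoch that

$$u(a)-\ell(a)\le\Delta(a). \tag{4}$$

This is clear when $\delta=1$. Let primes denote the next phase. If $\Delta(a)=\delta$, then (3) and (1) give $u'(a)-\ell'(a)\le\delta/2\le\Delta'(a)$. Otherwise, since brackets only shrink,

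$$u'(a)-\ell'(a)\le u(a)-\ell(a)\le v-u(a)\le v'-u'(a)\le\Delta'(a).$$

The first claim follows from (4) and $u(a)\ge v-\Delta(a)$. For the second, either $u(a)+\Delta(a)=v$, or $\Delta(a)=\delta$ and $u(a)\le\ell(a)+\delta\le v+\delta$. □

Let $\mathcal E$ be the event that $\mu_t(a)\in C_{[s,t]}(a)$ for every arm $a$ and every interval $[s,t]$ inside a stretch. A *piece* is a nonempty intersection of a phase with a stretch. The pieces partition $[T]$.

**Lemma 2.** *We have $\Pr(\mathcal E)\ge1-1/(2T)$. On $\mathcal E$ there are at most $L$ epochs, and the pieces $S$ satisfy $\sum_S\sqrt{|S|}\le3\sqrt{2LT}$.*

*Proof.* Fix $a$ and $s$. Each play is chosen before that round's rewards are drawn. So the observations of $a$ from round $s$ to the end of its stretch form an initial segment of an i.i.d. sequence.

By Hoeffding's inequality, the average of the first $m$ terms misses the mean by more than $r$ with probability at most $2e^{-2mr^2}$. For our radius this is $2(KT)^{-3}$. A union bound over $a,s,m$ gives failure probability at most $2/(K^2T)\le1/(2T)$.

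On $\mathcal E$, no bracket becomes empty while the epoch lies inside one stretch. Every epoch but the last therefore crosses one of the $L-1$ boundaries between stretches. So there are at most $L$ epochs, and at most $2L$ nonempty intersections $Q$ of an epoch with a stretch.

Scheduled phase lengths at least quadruple within an epoch, and all pieces of $Q$ except the first and last are complete phases. Hence the lengths of the pieces of $Q$, omitting the last, at least quadruple too. This gives $\sum_{S\subseteq Q}\sqrt{|S|}\le2\sqrt{|Q|}+\sqrt{|Q|}$. Finally, $\sum_Q\sqrt{|Q|}\le\sqrt{2LT}$ by Cauchy–Schwarz. □

**Lemma 3.** *Assume $\mathcal E$. Suppose that on a piece $S$ the mean of arm $a$ lies at distance $y>0$ from $[\ell(a),u(a)]$, and let $0<x<2y$. If $a$ is observed for the $n(x)$-th time in $S$ in round $t$, then the epoch ends with round $t$.*

*Proof.* The interval $C_{[\min S,\,t]}(a)$ contains the mean and has length at most $x/2<y$, by (1). It is therefore disjoint from $[\ell(a),u(a)]\supseteq B(a)$. □

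**The regret of a round.** Define the *fall* of the played arm and the *rise* of the best arm by

$$f_t=\max\{0,\ \ell(a_t)-\mu_t(a_t)\},\qquad
d_t=\begin{cases}\mu_t(a_t^*)-u(a_t^*)&\text{if this is at least }\Delta(a_t^*),\\ 0&\text{otherwise.}\end{cases}$$

Lemma 1 gives $\mu_t(a_t^*)\le u(a_t^*)+\Delta(a_t^*)+d_t\le v+2\delta+d_t$ and $\mu_t(a_t)\ge v-2\Delta(a_t)-f_t$. Subtracting,

$$\mu_t(a_t^*)-\mu_t(a_t)\ \le\ 4\delta+f_t+2\Delta(a_t)\mathbb 1\{\Delta(a_t)>\delta\}+d_t . \tag{5}$$

We sum the four terms in turn. Write $R=\sqrt{\alpha\Lambda LT}$, and note that the definition of $n$ gives

$$N\le m\,n(y)\quad\Longrightarrow\quad Ny\le\sqrt{m\Lambda N}. \tag{6}$$

**Precision.** A piece $S$ has at most $k\,n(\delta)$ rounds, so $\delta|S|\le\sqrt{\alpha\Lambda|S|}$ by (6).

**Falls.** Assume $\mathcal E$, and let $N_a$ be the number of plays of $a$ in a piece $S$. If $a$ has fall $f>0$ there, then $N_a\le n(f)$ by Lemma 3. At most $\alpha$ arms are played in $S$, so (6) and Cauchy–Schwarz give

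$$\sum_{t\in S}f_t\le\sum_a\sqrt{\Lambda N_a}\le\sqrt{\alpha\Lambda|S|}.$$

**Probes.** An entry $w_i$ with $\Delta(w_i)>\delta$ is played only on its own turn, while some probe $x_s\ge\Delta(w_i)$ is alive. That probe lives for at most $n(x_s)$ turns of each entry. So $\sum_t\Delta(a_t)\mathbb 1\{\Delta(a_t)>\delta\}$ is covered if we charge each probe

$$n(x_s)\sum_{i=1}^k\Delta(w_i)\mathbb 1\{x_s\ge\Delta(w_i)\}.$$

Given the past, $x_s$ has density at most $p$. Its expected charge is thus at most

$$\sum_{i=1}^k\Delta(w_i)\int_{\Delta(w_i)}^\infty\frac{p\Lambda}{x^2}\,dx=kp\Lambda\le\sqrt{\alpha\Lambda\tau/T}.$$

Let $X$ be the total charge in the first $L$ epochs. Summing over the $T$ rounds gives $\mathbb E[X]\le R$.

**Rises.** The value $d_t$ is constant on each piece. When $d_t>0$, the *window* of $t$ consists of the $k\,n(d_t)$ rounds starting at $t$. We define open rounds and hits recursively. Round $t$ is *open* if

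- $d_t>0$,
- its window fits inside both the current stretch and the scheduled span of the current phase, and
- no earlier round of the epoch was a hit.

A *hit* is an open round with $d_t\le x_t<2d_t$.

*Open rounds.* The stretches are fixed in advance, so $d_t$ and whether $t$ is open are determined before $x_t$ is drawn. Since $2d_t\le2\le\sqrt\Lambda\le1/p$, an open round of epoch $\tau$ is a hit with conditional probability $pd_t\ge d_t\sqrt{\tau/(\alpha\Lambda T)}$. An epoch has at most one hit, so

$$1\ \ge\ \mathbb E[\text{number of hits in epoch }\tau]\ \ge\ \sqrt{\frac{\tau}{\alpha\Lambda T}}\ \ \mathbb E\Big[\sum_{t\text{ open in epoch }\tau}d_t\Big].$$

Let $Y$ be the sum of $d_t$ over the open rounds of the first $L$ epochs. Then $\mathbb E[Y]\le\sum_{\tau\le L}\sqrt{\alpha\Lambda T/\tau}\le2R$.

*Other rounds.* We claim that, on $\mathcal E$, a round $t$ with $d_t>0$ that is not open is among the last $k\,n(d_t)$ rounds of its piece. This is immediate if its window does not fit.

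Otherwise the epoch had a hit $s<t$. The probe $x_s$ is at least $d_s\ge\Delta(a_s^*)$, and its $k\,n(x_s)$ rounds lie in the window of $s$. Unless the epoch ends sooner, (3) gives $n(x_s)$ observations of $a_s^*$ in those rounds. Since $x_s<2d_s$, Lemma 3 then ends the epoch. Either way, the epoch ends inside the window of $s$. Hence $t$ lies in the same piece as $s$, this piece ends inside the window, and $d_t=d_s$. This proves the claim.

By the claim and (6), on $\mathcal E$ the rounds of a piece $S$ that are not open contribute at most $\sqrt{\alpha\Lambda|S|}$ to $\sum_t d_t$.

**Total.** On $\mathcal E$, summing (5) and applying Lemma 2 gives

$$\mathrm{DR}(T)\le(4+1+1)\sqrt{\alpha\Lambda}\sum_S\sqrt{|S|}+2X+Y\le18\sqrt2\,R+2X+Y.$$

Off $\mathcal E$, the regret is at most $T$. The variables $X$ and $Y$ are nonnegative, and their expectations were bounded without conditioning on $\mathcal E$. Since $R\ge1$,

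$$\mathbb E[\mathrm{DR}(T)]\le(18\sqrt2+4)R+\tfrac12\le30R\le165\sqrt{\alpha LT\log(KT)}.\qquad∎$$

## C A Variant of Theorem 1 for Directed Feedback Graphs

Now playing an arm reveals its own reward and those of its out-neighbors. Let $\alpha$ be the independence number with edge directions ignored.

We make two changes to BRACE. First, round each $\Delta(a)$ in (2) down to a power of two. Second, build the list by treating the classes of arms with equal $\Delta$ in increasing order of $\Delta$. Within a class, repeatedly list a remaining arm that reveals the most remaining arms, and remove the arms it reveals. Greedy dominating sets were used for directed feedback by Alon et al. (2017).

**Theorem 2.** *Let $\beta=(1+2\alpha\log K)(1+\log_4T)$. Without being given $L$, the modified algorithm satisfies*

$$\mathbb E[\mathrm{DR}(T)]\le35\sqrt{\beta\Lambda LT}=\tilde O(\sqrt{\alpha LT}).$$

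*Proof.* By Turán's theorem, an undirected graph with $m$ vertices and independence number at most $\alpha$ has average degree at least $m/\alpha-1$. So among $m$ remaining arms, some arm reveals at least $1+(m/\alpha-1)/2\ge m/(2\alpha)$ of them. Each class therefore contributes at most $1+2\alpha\log K$ entries.

A phase with $\delta=2^{-i}$ has at most $i+1$ classes. If $i\ge1$, the preceding phase lasted at least $4^i$ rounds, so $i\le\log_4T$. Hence $k\le\beta$.

Every arm is revealed by an entry with the same $\Delta$, so (3) holds, and $\Delta(w_1)=\delta$ as before. Invariant (4) also persists. The case $\Delta(a)=\delta$ is unchanged. If $\Delta(a)>\delta$, then $\Delta'(a)\ge\Delta(a)$ because $v-u(a)$ never decreases.

Rounding gives $u(a)\ge v-2\Delta(a)$, so the first claim of Lemma 1 becomes $\ell(a)\ge v-3\Delta(a)$. The second claim still holds, since $u(a)+\Delta(a)\le v$ whenever $\Delta(a)>\delta$. The coefficients $4$ and $2$ in (5) thus become $5$ and $3$. The rest of Appendix B applies with $\beta$ in place of $\alpha$ and gives

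$$\mathbb E[\mathrm{DR}(T)]\le(21\sqrt2+5)\sqrt{\beta\Lambda LT}+\tfrac12\le35\sqrt{\beta\Lambda LT}.\qquad∎$$
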